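# Coatom Constraints Do Not Determine Linear Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equality constraints of a linear structural equation model on an acyclic directed mixed graph (ADMG) define its algebraic model. Ordered by inclusion, these models form a poset whose coatoms play the role that single conditional independences play for directed acyclic graphs (DAGs). Computations on four and five variables have suggested that every model is determined by the coatoms above it. We show that this is false for the class of all ADMGs, in which bows are allowed. For every $n\ge 91$, we construct a DAG model and a strictly smaller ADMG model on $n$ variables that lie below the same coatoms. They even lie below the same ADMG models on these variables of codimension less than $n^2/140$, which is optimal up to the constant. The proof determines every ADMG whose model contains the smaller model but not the larger.

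**Keywords:** Structural Equation Model; Mixed Graph; Equality Constraint; Coatomicity.

## 1. Introduction

Constraint-based causal discovery for DAGs rests on a convenient fact: each model is described by conditional independences, and these can be tested one at a time. Once latent confounders are admitted, a linear model may satisfy polynomial constraints that are not independences. One would like to know which constraints should then be tested.

Van Ommen and Roelfsema (2026) proposed an answer in terms of the poset of algebraic models. A model of codimension one imposes a single constraint. That constraint is indispensable, because nothing else separates the model from the saturated one. They asked whether the constraints of these *coatoms* are also sufficient, and formalized this as coatomicity and strong coatomicity of the poset. They found no counterexample on four or five variables and left the general case open.

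We answer the question negatively for the class of all ADMGs. In Section 3 we construct models $M\subsetneq N$. The model $N$ says only that two sets of variables are uncorrelated. The model $M$ satisfies one further equation, which no coatom detects. Testing several constraints jointly does not repair this unless their number is quadratic: for $n\ge91$, an ADMG model on the same variables that contains $M$ but not $N$ has codimension at least $n^2/140$. For comparison, no model has codimension above $n(n-1)/2$.

The difficulty is that this is a statement about all ADMGs. A competing graph may have any causal order, need not be identifiable, and may contain $M$ only through limits of diverging parameters. Section 4 treats supergraphs of our graph, and Section 5 shows that no other graphs need to be considered.

Earlier work describes the constraints of a given graph by minors (Sullivant et al., 2010), by rational functions (Van Ommen and Mooij, 2017), and by more general determinants (Drton et al., 2020; Van Ommen and Drton, 2022). Van Ommen (2024) gives a randomized test for inclusion in a given bow-free model, which Van Ommen and Roelfsema (2026) extend to many graphs with bows. We borrow two devices. Our Jacobian and the linear systems that identify coefficients come from the half-trek analysis of Foygel et al. (2012). Comparing two graphs by repeatedly removing sinks is familiar from the proof of Meek's conjecture by Chickering (2002).

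## 2. Preliminaries

### 2.1. Mixed Graphs

An ADMG on a set $V$ of $n$ nodes has directed and bidirected edges and no directed cycle. A *bow* is a pair of nodes joined by an edge of each kind. A pair of distinct nodes is *confounded* if it is joined by a bidirected edge, and *unconfounded* otherwise. We write $vw$ for the pair $\{v,w\}$. Every node is its own ancestor and descendant, and a *sink* is a node without children. Adding an edge $f$ to $G$ gives $G+f$.

### 2.2. Algebraic Models

The parameters of $G$ are a matrix $\Lambda=(\lambda_{uv})$ supported on the directed edges and a symmetric matrix $\Omega=(\omega_{vw})$ that vanishes on the unconfounded pairs. With $A=I-\Lambda$, the covariance matrix is
$$\Sigma=\phi(\Lambda,\Omega)=A^{-T}\Omega A^{-1}.$$
The *algebraic model* $\overline{\mathcal M}(G)$ is the Zariski closure of the image of $\phi$. Real parameters with $\Omega$ positive definite are Zariski dense among complex parameters. We may therefore work over $\mathbb C$ without changing inclusions or dimensions.

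We use the following standard facts (Mumford, 1976). The image of a polynomial map on an irreducible variety has irreducible Zariski closure, and this closure equals its Euclidean closure. Its dimension is the generic rank of the differential. *Generic* means on a nonempty Zariski open set.

Let $e_v$ be the unit vectors, and write $\Sigma(x,y)=x^T\Sigma y$. The columns $x_v=e_v-\sum_u\lambda_{uv}e_u$ of $A$ satisfy $\Sigma(x_v,x_w)=\omega_{vw}$. So $\Sigma$ is in the image of $\phi$ iff there are vectors $x_v\in e_v+\operatorname{span}\{e_u:u\in\operatorname{pa}(v)\}$ with
$$\Sigma(x_v,x_w)=0\quad\text{for all unconfounded pairs }vw.\tag{1}$$
Multiplying out $(I-\Lambda_2)(I-\Lambda_1)$ shows that
$$\phi(\Lambda_1+\Lambda_2,\Omega)=\phi(\Lambda_2,\phi(\Lambda_1,\Omega))\quad\text{whenever }\Lambda_2\Lambda_1=0.\tag{2}$$

### 2.3. Partially Ordered Sets

The algebraic models of all ADMGs on $V$ form a poset under inclusion. Its largest element is the *saturated* model of all symmetric matrices, and codimension is measured in this model. A *coatom* is a maximal element among the other models.

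The poset is *coatomistic* if distinct models lie below distinct sets of coatoms. It is *strongly coatomistic* if $M_1\subseteq M_2$ whenever every coatom containing $M_2$ contains $M_1$. The second property implies the first.

## 3. Two Models with the Same Coatoms

### 3.1. Construction

Take disjoint sets $P$ and $Q$, called *blocks*, with $|P|\ge8$ and $|Q|\ge6$. The nodes and directed edges of $G$ are as follows.

- Each block $Z=\{z_1,\dots,z_k\}$ carries the path $z_1\to z_2\to\dots\to z_{k-1}\leftarrow z_k$. We call $h=z_{k-1}$ its *hub* and the pairs $z_iz_{i+1}$ its *links*.
- Block $P$ has two *centres* $a_1,a_2$, and block $Q$ has three centres $b_1,b_2,b_3$. These are new nodes, and each has all nodes of its block as parents.
- Each centre $c$ of a block $Z$ has $|Z|-2$ *legs* $c\to\ell\to t$. Each leg has a new *middle node* $\ell$ and a new *tip* $t$.

A block together with its centres and their legs is a *side*. The number of nodes is
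$$n=5|P|+7|Q|-15.$$

Give each leg of a centre $c$ an *anchor* $\alpha\in Z\cup\{c\}$. We require that each centre anchors at least two of its legs, and that each block node anchors at least one leg. This is possible because $2(|P|-4)\ge|P|$ and $3(|Q|-4)\ge|Q|$. We also refer to $\alpha$ as the anchor of the leg's tip.

Let $F=\{pq:p\in P,\ q\in Q\}$. Let $C$ consist of

- the links of both blocks;
- the pair $hc$ for each centre $c$, where $h$ is the hub of its block;
- the six pairs $a_ib_j$;
- the pairs $c\ell$, $\ell t$ and $t\alpha$ for each leg.

The graph $G$ has a bidirected edge on every pair outside $F\cup C$. In particular, each centre forms a bow with every node of its block except the hub. We put
$$M=\overline{\mathcal M}(G),\qquad N=\{\Sigma:\Sigma_{PQ}=0\}.$$
The linear space $N$ is a DAG model: order the nodes with $P\cup Q$ first, and include all forward edges except those between $P$ and $Q$. The blocks of $G$ have no outside parents and $\Omega_{PQ}=0$, so $M\subseteq N$.

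Each block has as many links as directed edges. Each centre, with its legs, accounts for $3|Z|-4$ directed edges and for $3|Z|-5$ pairs of $C$ other than the $a_ib_j$. There are five centres and six pairs $a_ib_j$, so $|C|$ exceeds the number of directed edges by one. Hence $G$ has $\dim N-1$ parameters.

### 3.2. Main Results

An *extra edge* is an edge not in $G$ whose addition leaves the graph acyclic. It is *outer* if it is a bidirected edge on a pair in $F$, or a directed edge into a block node from the other side. All other extra edges are *inner*. Centres and legs descend from every node of their block. So an inner edge is a bidirected edge on a pair in $C$, a directed edge within a block, or a directed edge whose head is not a block node.

**Theorem 1** *For every graph $G$ as in Section 3.1, $\dim M=\dim N-1$. For an ADMG $H$ on the same nodes, $\overline{\mathcal M}(H)$ contains $M$ but not $N$ iff $H=G$ or $H=G+f$ for a single outer edge $f$.*

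The idea is as follows. The pairs in $C$ give one more equation (1) than there are unknowns, which is why $M$ is smaller than $N$. But on $N$ these equations also have a solution at infinity, in which the vector $x_c$ of each centre lies in the span of its block. In $G$ this solution cannot be approached. It can be approached as soon as two outer edges loosen the constraints in $F$.

**Corollary 2** *For every $n\ge91$ there are a DAG model $N$ on $n$ variables and $2^{\Omega(n\log n)}$ distinct ADMG models $M\subsetneq N$ with the following property. Among ADMG models on these variables, $M$ and $N$ lie below the same*

1. *coatoms,*
2. *models of codimension less than $n^2/140$, and*
3. *models of bow-free graphs.*

*In particular, the poset of ADMG models is neither coatomistic nor strongly coatomistic.*

**Proof** Choose $|P|$ so that $5|P|\equiv n+15\pmod 7$ and $5|P|$ is within $35/2$ of $(n+15)/2$. Put $7|Q|=n+15-5|P|$. Both $5|P|$ and $7|Q|$ are at least $(n-20)/2>35$, so $|P|\ge8$ and $|Q|\ge6$. Also
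$$140\,|P||Q|\ge(n+15)^2-35^2\ge n^2.$$

Let $H$ be $G$ or $G+f$ with $f$ outer. Then $H$ has bows. It has at most $\dim N$ parameters, so its model has codimension at least $|P||Q|$. Add an inner bidirected edge to $H$. By Theorem 1 the resulting model contains $N$, so it is strictly larger. Its dimension is at most $\dim N+1$, so it is not saturated. Thus $\overline{\mathcal M}(H)$ is not a coatom, and the three claims follow from Theorem 1.

Permuting the anchors within each block gives $|P|!\,|Q|!$ distinct graphs with equally many edges. By Theorem 1 their models are distinct. ∎

## 4. Adding Edges to the Graph

### 4.1. Inner Edges

We show that $M$ is a hypersurface in $N$ and that every inner edge moves off it. For parameters of $G$, put $m_{uw}=\Sigma(e_u,x_w)=(\Sigma A)_{uw}$. Since $A^T\Sigma A=\Omega$,
$$m_{uw}=\omega_{uw}+\sum_{p\in\operatorname{pa}(u)}\lambda_{pu}m_{pw}.\tag{3}$$
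So $m_{uw}$ is a combination of the $\omega_{u'w}$ over the ancestors $u'$ of $u$. It is a nonzero polynomial if one of these ancestors equals $w$ or is confounded with $w$.

For a vector $s=(s_{vw})_{vw\in C}$ and a symmetric matrix $S$, define
$$\langle s,S\rangle=\sum_{vw\in C}s_{vw}S_{vw},\qquad \beta_{uv}=\sum_{w:\,vw\in C}s_{vw}m_{uw}.$$
Call $s$ *normal* if $\beta_{uv}=0$ for every edge $u\to v$ of $G$.

A nonempty set $U$ of children of $w$ is *admissible* if it contains the child of $w$ within its block, in case $w$ has such a child. For such a set, let
$$\xi_{w,U}=e_w-\sum_{v\in U}\lambda_{wv}e_v.$$

**Lemma 3** *For generic parameters of $G$, the normal vectors form a one-dimensional space. A nonzero normal vector $s$ satisfies*

*(a) $s_{vw}\ne0$ for all $vw\in C$;*

*(b) $\beta_{uv}\ne0$ for every inner edge $u\to v$;*

*(c) $\langle s,\xi\xi^T\rangle\ne0$ for $\xi=\xi_{w,U}$ with $U$ admissible.*

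**Proof** Fix a topological order $\prec$ that lists the blocks, then the centres, then the middle nodes, then the tips. By (3), replacing each free $\omega_{uw}$ with $u\preceq w$ by $m_{uw}$ is a unitriangular change of coordinates. Each such $\omega_{uw}$ is a polynomial in $\Lambda$ and the new coordinates with second index $w$. We solve the equations $\beta_{uv}=0$ in three stages.

*Legs.* The two edges of a leg give
$$s_{c\ell}m_{cc}+s_{\ell t}m_{ct}=0,\qquad s_{\ell t}m_{\ell\ell}+s_{t\alpha}m_{\ell\alpha}=0.\tag{4}$$
All four coefficients are nonzero by (3). So $s_{\ell t}$ and $s_{t\alpha}$ are nonzero multiples of $s_{c\ell}$. If $\alpha=c$, then $m_{\ell c}=\lambda_{c\ell}m_{cc}$, and therefore $s_{tc}=\kappa s_{c\ell}$ with $\kappa=m_{\ell\ell}/(\lambda_{c\ell}m_{ct})$.

*Centres.* Write $m_{Zw}=(m_{zw})_{z\in Z}$. The edges from $Z$ into a centre $c$ give
$$\sum_{c'}s_{cc'}m_{Zc'}+s_{hc}m_{Zh}+\sum_\ell s_{c\ell}\,g_\ell=0.\tag{5}$$
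Here $c'$ runs over the centres of the other side and $\ell$ over the middle nodes of $c$. The vector $g_\ell$ is $m_{Z\ell}+\kappa m_{Zt}$ if $\alpha=c$, and $m_{Z\ell}$ otherwise.

As $\kappa m_{Zt}$ does not involve the coordinates $m_{Z\ell}$, we may use the $g_\ell$ as coordinates in their place. The $g_\ell$ and the $m_{Zc'}$ are then independent generic vectors. The vector $m_{Zh}$ is nonzero and depends only on parameters inside $Z$.

The $|Z|-1$ vectors $m_{Zh}$ and $g_\ell$ in (5) span a hyperplane $\ker\nu_c$. The forms $\nu_c$ of the centres of one block are generic among forms vanishing on $m_{Zh}$, so they are linearly independent. Hence the twelve numbers $\gamma_{cc'}=\nu_c(m_{Zc'})$ are independent and generic. Equation (5) can be solved for $s_{hc}$ and the $s_{c\ell}$ iff
$$\sum_{c'}\gamma_{cc'}s_{cc'}=0,$$
and the solution is then unique.

These five equations in six unknowns have the incidence pattern of the complete bipartite graph $K_{2,3}$. Deleting any edge of $K_{2,3}$ leaves a four-cycle with a pendant edge, whose edges can be matched to distinct endpoints. So all maximal minors are nonzero. The $s_{a_ib_j}$ are thus unique up to scale, and all nonzero. Normalize $s_{a_1b_1}=1$.

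Adding a multiple of $m_{Zh}$ to some $m_{Zc'}$ changes no $\gamma$ but shifts $s_{hc}$. Hence $s_{hc}\neq0$. In our coordinates, no $s_{hc}$ depends on a coefficient of an edge into a centre. So $\sum_{c\in U}\lambda_{hc}s_{hc}\ne0$, which is (c) for hubs.

The vector $(s_{c\ell})_\ell$ is nonzero, because $m_{Zh}$ and the $m_{Zc'}$ are linearly independent. Replacing the $g_\ell$ by another basis of their span turns it into any other nonzero vector, without changing $\Lambda$. So generically each $s_{c\ell}$ is nonzero, and so is each sum $\sum_{\ell\in U}\lambda_{c\ell}s_{c\ell}$. This gives (a) for the legs and (c) for centres. For a middle node, (c) says $\lambda_{\ell t}s_{\ell t}\ne0$, which now follows.

*Blocks.* The edges within $Z$ give a square linear system for the entries of $s$ on the links. At $\Lambda=0$, $\Omega=I$ its matrix is the identity, so generically it has a unique solution. This proves that the normal vectors form a one-dimensional space.

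Let $t$ be a tip anchored at $v\in Z$, and let $u\in Z\setminus\{v\}$. No tip is a parent, and the coefficient $m_{ct}$ in (4) is itself a coordinate. So the coordinate $m_{ut}$ enters the equations for $s$ only if $u\to v$ is an edge of $G$, and then only through the term $s_{vt}m_{ut}$ of $\beta_{uv}$.

Every block node is an anchor. By varying these coordinates we can therefore give $s$ arbitrary values on the links, without changing its other entries or $\Lambda$. This completes (a). It also gives (c) for a block node $w$ with child $v$ in the block, since $\langle s,\xi\xi^T\rangle$ is $-\lambda_{wv}s_{wv}$ plus terms involving no link.

*Part (b).* We distinguish cases by the head of the inner edge.

If $u\to v$ lies within a block, then $\beta_{uv}$ contains $s_{vt}m_{ut}$ with $t$ anchored at $v$. As just seen, $m_{ut}$ affects neither $s$ nor the other terms.

If the head is a centre $c$, then $u$ is neither an ancestor nor a descendant of $c$. Take a tip $t$ anchored at $c$, and return to the original coordinates. The equations for $s$ involve $m_{u't}$ only for $u'\in Z\cup\{c\}$, and none of these nodes descends from $u$. So $s$ does not depend on the free parameter $\omega_{ut}$, whose coefficient in $\beta_{uc}$ is $s_{ct}\ne0$.

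If the head is a tip $t$, then by (4), $\beta_{ut}$ is a nonzero multiple of $m_{\ell\ell}m_{u\alpha}-m_{\ell\alpha}m_{u\ell}$. The second product is nonzero, and $\omega_{\ell\ell}$ occurs only in the factor $m_{\ell\ell}$. So the difference is nonzero.

If the head is a middle node $\ell$, then $\beta_{u\ell}$ is a nonzero multiple of $m_{cc}m_{ut}-m_{ct}m_{uc}$. For $u\ne\alpha$, this contains the monomial $\omega_{cc}\omega_{ut}$ at $\Lambda=0$. For $u=\alpha\in Z$, the second product is nonzero and $\omega_{cc}$ occurs only in $m_{cc}$. ∎

**Proposition 4** *We have $\dim M=\dim N-1$, and $\overline{\mathcal M}(G+f)=N$ for every inner edge $f$. Moreover, for $\xi=\xi_{w,U}$ with $U$ admissible, the matrices $\phi(\Lambda,\Omega+\tau\xi\xi^T)$ are dense in $N$ as $(\Lambda,\Omega)$ ranges over the parameters of $G$ and $\tau$ over $\mathbb C$.*

**Proof** In all these families, the blocks have no outside parents and the noise covariance between $P$ and $Q$ is zero. So they all lie in $N$. The map $S\mapsto A^TSA$ is a linear automorphism of $N$. Differentiating $A^T\Sigma A=\Omega$ gives
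$$A^T(d\Sigma)A=d\Omega+(d\Lambda)^T\Sigma A+A^T\Sigma\,d\Lambda.$$
The linear forms on $N$ that vanish on all $d\Omega$ allowed by $G$ are the forms $\langle s,\cdot\rangle$. On the direction of $\lambda_{uv}$, such a form takes the value $\beta_{uv}$. So the forms that vanish on the transformed image of $d\phi$ correspond to the normal vectors, and $d\phi$ has generic rank $\dim N-1$.

Each of the larger families has one additional parameter. At value zero of this parameter, its direction pairs with $s$ to $s_{vw}$, $\beta_{uv}$ or $\langle s,\xi\xi^T\rangle$. These are nonzero by Lemma 3, so the differential is onto $N$. ∎

### 4.2. Outer Edges

**Proposition 5** *If $f_1,f_2$ are distinct outer edges and $G'=G+f_1+f_2$ is acyclic, then $N\subseteq\overline{\mathcal M}(G')$.*

**Proof** We first construct the solutions at infinity, then find a direction from which to approach them, and finally take the limit.

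*Step 1: solutions at infinity.* Make the following choices.

- For each block $Z$, choose parameters $(\Lambda_Z,\Omega_Z)$ of the induced subgraph, with $\omega_{hh}\neq0$. They determine $\Sigma_{ZZ}$, a basis $(x_z)_{z\in Z}$ of $\mathbb C^Z$, and the hyperplane $W_Z=\{x\in\mathbb C^Z:\Sigma(x,x_h)=0\}$.
- For each centre $c$ of $Z$, choose $x_c\in W_Z$. Note that $x_c$ has no $e_c$-component.
- Put $\Sigma_{PQ}=0$. Choose all remaining entries of $\Sigma$ freely, except the entries $\sigma_{\ell t}$ of the legs.

For each leg, put $x_\ell=e_\ell-\lambda_{c\ell}e_c$ and $x_t=e_t-\lambda_{\ell t}e_\ell$, where
$$\lambda_{c\ell}=\frac{\Sigma(x_c,e_\ell)}{\Sigma(x_c,e_c)},\qquad\lambda_{\ell t}=\frac{\Sigma(x_\alpha,e_t)}{\Sigma(x_\alpha,e_\ell)}.$$
Define $\sigma_{\ell t}$ by $\Sigma(x_\ell,x_t)=0$. Then $\Sigma(x_v,x_w)=0$ for all $vw\in F\cup C$. For the pairs $a_ib_j$ this holds because $\Sigma_{PQ}=0$.

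The choices with nonzero denominators form an irreducible variety. We claim that the resulting matrices $\Sigma$ are dense in $N$. The map $(\Lambda_Z,\Omega_Z)\mapsto\Sigma_{ZZ}$ has invertible differential at $(0,I)$, since each pair in $Z$ carries exactly one edge. It remains to check, at one point, that $x_c\mapsto(\sigma_{\ell t})_{\text{legs of }c}$ has surjective differential.

Take $\Sigma_{Zt}=0$ and $\sigma_{ct}=1$ for these legs. Then $\sigma_{\ell t}=\Sigma(x_c,e_\ell)/\Sigma(x_c,e_c)$. The $|Z|-1$ linear forms in these ratios are generically a basis of the dual of $W_Z$, which proves the claim. It therefore suffices to show that $\Sigma\in\overline{\mathcal M}(G')$ for generic choices.

*Step 2: a direction of approach.* We use two kinds of linear forms on $\mathbb C^Z$. For $z\in Z$, let $\pi_z(x)$ be the coefficient of $x_z$ in $x$. For $u$ on the side of $Z$, let $\rho_u(x)=\Sigma(x,e_u)$.

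Generically, any two of these forms are linearly independent on $W_Z$. Equivalently, they are independent together with $\eta=\Sigma(\cdot,x_h)$. For $u\notin Z$ the coefficients of $\rho_u$ are free, so only the two bases $(\pi_z)_{z\in Z}$ and $(\rho_z)_{z\in Z}$ need checking.

- The form $\eta=\sum_z\omega_{zh}\pi_z$ has $|Z|-2>2$ nonzero coefficients in the first basis.
- It has three nonzero coefficients in the second basis, because the hub has two parents.
- Consequently $\rho_{z'}$ and $\eta$ together involve at most four elements of the second basis, whereas $\pi_z$ involves all $|Z|>4$ of them. Indeed, at $\Lambda_Z=0$ its coefficients form a column of $\Omega_Z^{-1}$. This column has no zero entry for generic $\Omega_Z$, since the bidirected graph on $Z$ is connected.

Associate with $f_i$ the bilinear form $D_i$ on $W_P\times W_Q$ given by
$$\pi_p\otimes\pi_q\ \text{ if } f_i=(p\leftrightarrow q),\qquad \pi_p\otimes\rho_u\ \text{ if } f_i=(u\to p),\qquad \rho_u\otimes\pi_q\ \text{ if } f_i=(u\to q),$$
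where $p\in P$ and $q\in Q$. By the above, $D_1$ and $D_2$ are linearly independent. They do not depend on the $x_c$, so the $2\times2$ matrix $(D_i(x_{a_j},x_{b_j}))_{i,j=1,2}$ is generically invertible.

Consider the following six equations, one for each pair of centres $ab\in C$, in the seven unknowns $(\delta_c)_c,\tau_1,\tau_2$:
$$\delta_a\Sigma(e_a,x_b)+\delta_b\Sigma(x_a,e_b)+\tau_1D_1(x_a,x_b)+\tau_2D_2(x_a,x_b)=0.\tag{6}$$
The vectors $x_c$ of each block are linearly independent. So the twelve coefficients of the $\delta$'s can be set arbitrarily through the entries $\Sigma_{aQ}$ and $\Sigma_{Pb}$, which do not affect the $D_i$.

For every centre $c$, the maximal minor that omits the column of $\delta_c$ is generically nonzero. To see this, set the $\delta$-coefficients in rows $a_1b_1$ and $a_2b_2$ to zero. The minor then factors into the $2\times2$ determinant above and a $4\times4$ determinant. The four remaining rows form a spanning tree of $K_{2,3}$, and rooting it at $c$ matches them with the four other centres. By Cramer's rule, (6) thus has a solution with all $\delta_c\ne0$. Fix such a solution.

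*Step 3: the limit.* For a scalar $\varepsilon$, leave the vectors of the legs unchanged, and put
$$x_c(\varepsilon)=x_c+\varepsilon\delta_ce_c,\qquad x_z(\varepsilon)=x_z-\varepsilon\sum_{i:\,f_i=(u\to z)}\tau_ie_u$$
for centres $c$ and block nodes $z$. Then $x_c(\varepsilon)=\tilde x_c(\varepsilon)+\varepsilon y_c$, where
$$\tilde x_c(\varepsilon)=\sum_{z\in Z}\pi_z(x_c)\,x_z(\varepsilon),\qquad y_c=\delta_ce_c+\sum_{i:\,f_i=(u\to z),\ z\in Z}\tau_i\pi_z(x_c)\,e_u.$$
Consider the following linear system for a symmetric matrix $S$.

(i) For $pq\in F$: $S(x_p(\varepsilon),x_q(\varepsilon))$ equals $\varepsilon\tau_i$ if $f_i=(p\leftrightarrow q)$, and $0$ otherwise.

(ii) For $vw\in C$ other than the pairs of centres: $S(x_v(\varepsilon),x_w(\varepsilon))=0$.

(iii) For each pair of centres $ab\in C$:
$$S(y_a,\tilde x_b(\varepsilon))+S(\tilde x_a(\varepsilon),y_b)+\varepsilon S(y_a,y_b)+\sum_{i:\,f_i\text{ bidirected}}\tau_iD_i(x_a,x_b)=0.$$

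Given (i), the left side of (iii) multiplied by $\varepsilon$ equals $S(x_a(\varepsilon),x_b(\varepsilon))$. For $\varepsilon\ne0$, dividing each $x_c(\varepsilon)$ by $\varepsilon\delta_c$ therefore gives vectors as in (1) for $G'$. So every solution $S$ lies in $\overline{\mathcal M}(G')$. For $\varepsilon=0$, the matrix $\Sigma$ is a solution, since (iii) becomes (6).

At $\varepsilon=0$ the system has full row rank, as we see by eliminating its rows in turn from a linear dependence.

- The entries $S_{aQ}$ occur only in (iii), through $\delta_aS(e_a,x_b)$, and the three $x_b$ are independent.
- Among the remaining rows, $S_{PQ}$ occurs only in (i), whose rows are independent.
- For each leg, the entries $S_{\ell t}$, $S_{Zt}$ and $S_{Z\ell}$ successively eliminate the rows $\ell t$, $t\alpha$ and $c\ell$.
- What remains in each block are the forms $S(x_z,x_{z'})$ for the links and $S(x_h,x_c)$ for the centres. They are independent if the $x_c$ and the vectors $x_z$ of the two parents of $h$ are. This holds because the at most three $x_c$ are generic in a space of dimension at least five.

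The system depends continuously on $\varepsilon$, so it has solutions $S(\varepsilon)\to\Sigma$ as $\varepsilon\to0$. Hence $\Sigma\in\overline{\mathcal M}(G')$. ∎

## 5. Arbitrary Competing Graphs

**Proposition 6** *If $H$ is an ADMG on $V$ whose algebraic model contains $M$ but not $N$, then $H$ contains every edge of $G$.*

**Proof** For $T\subseteq V$, let $G_T$ and $H_T$ be obtained by deleting all directed edges into $T$. Call $T$ *cleared* if

- $T$ is closed under taking children in both $G$ and $H$;
- $\operatorname{pa}_G(v)\subseteq\operatorname{pa}_H(v)$ for all $v\in T$;
- $\overline{\mathcal M}(G_T)\subseteq\overline{\mathcal M}(H_T)$.

The empty set is cleared. If $V$ is cleared, then $H$ contains the directed edges of $G$. It then also contains the bidirected ones, because the models of $G_V$ and $H_V$ are coordinate subspaces. So it suffices to enlarge any cleared set $T\ne V$ by one node.

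For parameters of $G$, write $\Lambda=\Lambda'+\Lambda''$, where $\Lambda''$ consists of the columns in $T$. Since $T$ is closed under children, (2) gives $\phi(\Lambda,\Omega)=\phi(\Lambda'',\phi(\Lambda',\Omega))$. The same identity for $H$, together with continuity, gives
$$\phi(\Lambda'',S)\in\overline{\mathcal M}(H)\quad\text{for all }S\in\overline{\mathcal M}(H_T).\tag{7}$$
Put $E_{vv}=e_ve_v^T$, and $E_{vw}=e_ve_w^T+e_we_v^T$ for $v\neq w$.

*Sinks.* Every sink $w\notin T$ of $H_T$ has the following three properties.

**(S1)** *It is a sink of $G_T$.* Otherwise, let $U$ be the set of its children in $G_T$. This set is admissible, because if a block node is in $T$, then so are the centres of its block. As $w$ is a sink of $H_T$, the model of $H_T$ is invariant under adding $\tau E_{ww}$. For $\xi=\xi_{w,U}=(I-\Lambda')^Te_w$, (7) gives
$$\phi(\Lambda,\Omega+\tau\xi\xi^T)=\phi\big(\Lambda'',\phi(\Lambda',\Omega)+\tau E_{ww}\big)\in\overline{\mathcal M}(H).$$
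By Proposition 4, $N\subseteq\overline{\mathcal M}(H)$, a contradiction.

**(S2)** *At most one directed edge of $H$ into $w$ is missing from $G$, and such an edge is outer.* Let $K$ be $G$ with all these edges added. Their tails lie outside $T\cup\{w\}$, so $K$ is acyclic by (S1). By (2), the model of $H_T$ is invariant under $S\mapsto\phi(L,S)$ for every $L$ supported on the edges of $H$ into $w$. These maps turn the parametrization of $G_T$ into that of $K_T$. So $\overline{\mathcal M}(K_T)\subseteq\overline{\mathcal M}(H_T)$, and (7) gives $\overline{\mathcal M}(K)\subseteq\overline{\mathcal M}(H)$. Now apply Propositions 4 and 5.

**(S3)** *If $i\in T$ and $wi\in C$, then $wi$ is unconfounded in $H$.* Both nodes are sinks of both $G_T$ and $H_T$. If $w\leftrightarrow i$ were in $H$, the model of $H_T$ would be invariant under adding $\tau E_{wi}$. By (7), $\overline{\mathcal M}(H)$ would then contain $\overline{\mathcal M}(G+(w\leftrightarrow i))=N$.

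*Approximating sequences.* Every $\Sigma'=\phi(\Lambda',\Omega)$ is a limit of matrices $\Sigma_k=\phi(\Lambda_k,\Omega_k)$ with parameters of $H_T$. Let $w\notin T$ be a sink of $H_T$. Call $(\Lambda',\Omega)$ *good for $w$* if, for some such sequence, column $w$ of $\Lambda_k$ converges to column $w$ of $\Lambda'$.

If the good parameters are Zariski dense, then $T\cup\{w\}$ is cleared. Indeed, this set is closed under children by (S1). Some good parameter has no zero coefficient on an edge into $w$, so $\operatorname{pa}_G(w)\subseteq\operatorname{pa}_H(w)$. Finally, let $L_k$ and $L$ retain only column $w$ of $\Lambda_k$ and $\Lambda'$. Then (2) gives
$$\phi(\Lambda_k-L_k,\Omega_k)=(I-L_k)^T\Sigma_k(I-L_k)\longrightarrow\phi(\Lambda'-L,\Omega),$$
and density yields the required inclusion of models.

*Choosing the next node.* Not all nodes outside $T$ are tips, since $T$ is closed under children in $G$. In a topological order of $H$, let $w$ be the last node outside $T$ that is not a tip.

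Go through the later nodes outside $T$ from last to first. Each is a tip. Each is also a sink of $H_T$, because by (S2) the tips already considered have no parent in $H$ other than their middle node. It follows that the only possible child of $w$ in $H_T$ is its own tip, if $w$ is a middle node. This leaves two cases.

*Case 1: $w$ is a sink of $H_T$.* Let $R=\operatorname{pa}_G(w)\cup\operatorname{pa}_H(w)$ and $J=\{i\in T:wi\in C\}$. These sets are disjoint. By (S1), $T$ contains all descendants of $w$ in $G$ other than $w$. We claim that $\Sigma'_{RJ}$ generically has rank $|R|$. We use (S2) to determine $R$, and note that $\Sigma'=\Omega$ at $\Lambda'=0$.

- If $w$ is a middle node, then $R=\{c\}$, its tip $t$ is in $J$, and $\Sigma'_{ct}=m_{ct}\ne0$.
- If $w$ is a centre, then $R=Z$. The set $J$ contains its $|Z|-2$ middle nodes and at least two tips anchored at $w$. Each of these is confounded with every node of $Z$.
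- If $w$ is a block node, we match each node of $R$ to a different node of $J$ with which it is confounded. The two parents of a hub in $G$ are matched to two centres. Any other block node has at most one parent in $G$, which is matched to the child of $w$ in the block. The tail of an outer edge, if there is one, is matched to a tip anchored at $w$.

The nonzero entries of $\Omega_{RJ}$ are distinct variables, so the claim follows.

Nodes of $J$ have no parents in $H_T$. By (S3) and (1),
$$(\Sigma_k)_{wi}=\sum_{u\in R}(\Lambda_k)_{uw}(\Sigma_k)_{ui}\qquad(i\in J).$$
The same equations hold for $\Sigma'$ and $\Lambda'$. Since $\Sigma'_{RJ}$ has full row rank, column $w$ of $\Lambda_k$ converges to column $w$ of $\Lambda'$. So generic parameters are good for $w$, and $T\cup\{w\}$ is cleared.

*Case 2: $w=\ell$ is a middle node whose only child in $H_T$ is its tip $t$.* Here $t\notin T$ is a sink of $H_T$. We show that the parameters that are good for $t$ are dense. Suppose instead that some nonempty Zariski open set $O$ contains none.

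Fix $(\Lambda',\Omega)\in O$, and let
$$\Pi=\Sigma'+\operatorname{span}(E_{\ell\ell},E_{\ell t},E_{tt}),\qquad \Pi_0=\Sigma'+\operatorname{span}(E_{\ell\ell}+\lambda_{\ell t}E_{\ell t},\,E_{tt}).$$
Varying $\omega_{\ell\ell}$ and $\omega_{tt}$ in $G_T$ traces out the plane $\Pi_0$. Varying $\omega_{\ell t}$ as well traces out $\Pi$.

A dense set of points $S\in\Pi_0$ comes from parameters in $O$. For such a point, take an approximating sequence $S_k=\phi(\Lambda_k,\Omega_k)$ from $H_T$. After passing to a subsequence, $\mu_k=(\Lambda_k)_{\ell t}$ converges to some $\mu\in\mathbb C\cup\{\infty\}$. By the choice of $O$, $\mu\ne\lambda_{\ell t}$.

Varying $\omega_{\ell\ell}$ and $\omega_{tt}$ in $H_T$ shows that $\overline{\mathcal M}(H_T)$ contains the line through $S_k$ in direction $E_{\ell\ell}+\mu_kE_{\ell t}$. So it contains the limiting line through $S$. That line has direction $E_{\ell\ell}+\mu E_{\ell t}$, or $E_{\ell t}$ if $\mu=\infty$. It lies in $\Pi$ and meets $\Pi_0$ only in $S$.

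These lines are Zariski dense in $\Pi$. For suppose that a nonzero polynomial on $\Pi$ vanished on all of them, and divide it by the highest power of the equation of $\Pi_0$ that divides it. The quotient would still vanish on the lines, hence on a dense subset of $\Pi_0$, and so would be divisible once more.

Thus $\Pi\subseteq\overline{\mathcal M}(H_T)$ for every parameter in $O$. By (7), $\overline{\mathcal M}(H)$ contains $\overline{\mathcal M}(G+(\ell\leftrightarrow t))=N$, a contradiction. So $T\cup\{t\}$ is cleared. ∎

**Proof of Theorem 1** Proposition 4 gives the dimension of $M$. Suppose that $\overline{\mathcal M}(H)$ contains $M$ but not $N$. By Proposition 6, $H$ is a supergraph of $G$. By Propositions 4 and 5, it has no inner edge and at most one outer edge.

Conversely, $M$ does not contain $N$. For an outer edge $f$, the model of $G+f$ contains $M$, is irreducible, and has dimension at most $\dim N$. So it could contain $N$ only by being equal to $N$.

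Set the coefficients of all directed edges of $G$ to zero. If $f=(p\leftrightarrow q)$, then $\sigma_{pq}=\omega_{pq}$. If $f=(u\to p)$, then $\sigma_{pq}=\lambda_{up}\omega_{uq}$, and $u$ is confounded with some $q\in Q$. Edges into $Q$ are treated in the same way. In each case the model is not contained in $N$. ∎

## 6. Discussion and Conclusion

For ADMGs on $n\ge91$ variables, the constraints of the coatoms neither describe all models nor tell all models apart. The failure is not confined to exceptional covariance matrices. The intersection of the coatoms above $M$ contains the larger irreducible model $N$, so $M$ is not even a component of this intersection.

This limits constraint-based causal discovery. There are finitely many graphs, so for almost all parameters of $G$, the covariance matrix lies in exactly those models that contain $M$. The same holds for $N$. Hence an algorithm that may test exact membership in every ADMG model of codimension below $n^2/140$, and in every bow-free model, almost always receives the same answers in both cases.

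The information is nevertheless present in the covariance matrix. By Theorem 1, $G$ is the only ADMG with algebraic model $M$, and every other ADMG whose model contains $M$ has more edges. A global search for the sparsest representation, as studied by Asiaee et al. (2026), therefore generically recovers $G$ itself.

We have not optimized the size of the construction. Its smallest instance has 67 nodes, while Van Ommen and Roelfsema (2026) found no counterexample on four or five. Our graphs contain bows, so the result does not address the posets of the bow-free subclasses. Section 5 also uses that competing graphs are acyclic and have the same nodes. We do not know whether a single constraint from a cyclic graph, or from a graph with auxiliary variables, can separate $M$ from $N$.
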